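# Convergence of the TTL Approximation for Stack Algorithms with Independent, Stationary, Non-Lattice Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

The TTL approximation replaces a cache of fixed size by independent timers, one per content. Jiang, Nain and Towsley proved it asymptotically exact for LRU under independent stationary requests. We prove it for stack algorithms in which every content carries its own stationary priority process, independent of the others. Priorities may be non-monotone, non-Markovian and dependent on future requests, and the cache may filter admissions.

We assume that the cache holds a fixed fraction of a growing catalog, and that the law of the priority paths has a limit that is of finite rate, non-degenerate and non-lattice. The highest priority evicted in a fixed time window then converges to a constant, whatever the state of the cache in the remote past. Except for borderline requests, each content behaves as if it were dropped the first time its priority falls to that constant. For time-scaled request processes with Zipf exponent in $(0,1)$, and for all but countably many cache fractions, we deduce explicit limits for the hit probability of Belady's algorithm, prediction-driven eviction and hazard-rate ranking. Last, we show that the approximation can fail in steady state without the non-lattice condition.

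## 1 Introduction

The contents of a cache compete for a fixed amount of space, and this coupling makes most replacement policies hard to analyze. The time-to-live (TTL) approximation removes the coupling. It gives each content its own timer and tunes one parameter so that the mean number of stored contents equals the cache size.

For LRU the approximation goes back to Fagin [12], who proved it asymptotically exact for i.i.d. requests. It was rediscovered in [9] and studied further in [13] and, for shot noise traffic, in [17]. Jiang, Nain and Towsley [16] proved it content by content for independent stationary ergodic requests, and listed other policies as a direction for future work. Similar models have been proposed and checked by simulation for $q$-LRU and several other policies [14], for age-based ranking [3], and for CLOCK [22]. Gast and Van Houdt [15] treated $h$-LRU and LRU($m$) and proved convergence over finite time horizons for i.i.d. requests. Berger et al. [5] gave flow-based bounds on the offline optimum that are asymptotically tight for independent requests. The closest result beyond LRU is due to Carrasco, Ferragut and Paganini [8]. They show that a memory that always holds the contents of highest stochastic intensity, prefetching them when necessary, converges to a threshold rule.

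Our objective is to find out how far the approximation extends among the stack algorithms of Mattson et al. [18], which evict according to a priority order that does not depend on the cache size. The proofs in [8, 12, 16] use the fact that the cache holds the top-ranked contents at all times, so that its boundary is a quantile of independent variables. This is false for a general stack algorithm. A content evicted during a dip in its priority stays out after the priority recovers. The present eviction level therefore depends on all earlier ones, and this delayed feedback could sustain oscillations.

We make the following contributions. First, for independent stationary priorities and a cache size proportional to the catalog, we prove that the eviction level converges to a constant under the convergence, non-degeneracy and non-lattice assumptions of Section 3.1. This yields the TTL approximation for individual contents. Second, we extend Fagin's formula to priorities that scale as a power of the request rate. For Zipf exponents in $(0,1)$ the non-lattice condition is then automatic. Third, we exhibit a lattice example in which oscillations persist and the approximation is wrong. For LRU itself, [16] gives more than we do, namely sublinear cache sizes and rates of convergence.

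The proof rests on a mass transport identity which shows that the distance between the limiting cache and any TTL cache cannot increase. This is in the spirit of the Crandall–Tartar principle that order-preserving conservative maps are $L^1$ contractions [11]. Our treatment of the case of equality resembles the Choquet–Deny theorem [10]. Particle systems with injection and removal of the extreme particle are studied in [1, 7] for diffusive motions. We do not use results from these four papers.

Section 2 presents the model and Section 3 the main results. Section 4 proves convergence, Section 5 extends Fagin's formula, and Section 6 gives the counterexample. Section 7 concludes.

## 2 Model and Background

### 2.1 Content Request Process

There are $n$ contents of unit size and a cache of size $C_n$. Content $i$ is described by a triple $(N_{n,i},A_{n,i},\pi_{n,i})$, where

- $N_{n,i}$ is a simple point process of requests on $\mathbb R$, with intensity $\lambda_{n,i}\in(0,\infty)$;
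- $A_{n,i}\subset N_{n,i}$ is the set of *admissible* requests, a.s. unbounded in both directions;
- $\pi_{n,i}(t)$ is a real *priority* process with càdlàg paths (right-continuous with left limits).

Each triple is stationary, and the $n$ triples are independent. Any dependence within a triple is allowed. Almost surely no two contents are requested at the same instant.

Let $\mathbb P^0_{n,i}$ be the Palm probability of $N_{n,i}$. Under it, content $i$ is requested at time $0$, and the other triples remain independent with unchanged laws [2, Section 1.4]. Put $\Lambda_n=\sum_i\lambda_{n,i}$.

### 2.2 Priority Policies

The cache is always full. Hits and non-admissible misses leave it unchanged. At an admissible miss the requested content is inserted, and a content of lowest current priority, the *victim*, is evicted. The newcomer may either be a candidate for eviction (bypass) or be exempt. Ties are broken arbitrarily.

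When all requests are admissible and the newcomer is exempt, these are the stack algorithms whose priority list is obtained by sorting per-content scores. LRU uses minus the time since the last request. Belady's algorithm [4] uses minus the time until the next one. Policies whose ranking depends on the history of the cache, such as FIFO and CLOCK, are outside the model.

The cache starts at time $-t_n$, where $t_n\to\infty$ arbitrarily slowly. Its initial state is arbitrary and may depend on the whole input. In particular, every stationary regime is covered. Let $H_{n,i}$ be the $\mathbb P^0_{n,i}$-probability that the request at time $0$ is a hit, and let $H_n=\sum_i\lambda_{n,i}H_{n,i}/\Lambda_n$.

### 2.3 TTL Approximation

A *cycle* of a content is an interval $[a,a+L)$ between two successive admissible requests. Its *shape* is $\gamma=(L,p)$, where $p(s)=\pi_{n,i}(a+s)$ for $0\le s<L$.

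The space $\Gamma$ of shapes carries the Skorokhod topology, which is Polish. Thus $\gamma_n\to\gamma$ if there are increasing homeomorphisms $h_n:[0,L]\to[0,L_n]$ with $h_n\to\mathrm{id}$ and $p_n\circ h_n\to p$ uniformly.

Define the running minimum and the first passage time to level $w$ by
$$
m(s)=\inf_{0\le u\le s}p(u),\qquad \sigma_w=\mathrm{Leb}\{s\in[0,L):m(s)>w\}. \tag{1}
$$
For $s\in[0,L)$ we have $s<\sigma_w$ if and only if $m(s)>w$. The function $w\mapsto\sigma_w$ is non-increasing and right-continuous, with jumps
$$\ell_w=\sigma_{w-}-\sigma_w=\mathrm{Leb}\{s:m(s)=w\}.$$
If $\ell_w>0$, we say that the shape has a *plateau* of level $w$ and length $\ell_w$. The map $\gamma\mapsto\sigma_w$ is continuous at every shape with $\ell_w=0$, because $m_n\circ h_n\to m$ uniformly.

Let $n\nu_n(B)$ be the expected number of cycles that start in $[0,1]$ and have shape in $B$. The cycles of each content tile the line, so $L\,\nu_n(d\gamma)$ is a probability measure. It is the law of the shape in progress at time $0$ for a uniformly chosen content.

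The *TTL cache of level $w$* stores a content during $[a,a+\sigma_w)$ in each of its cycles. (For timers given by stopping times, see [6].) Its mean size is $nK_n(w)$, and the *characteristic level* $w_n$ matches this to $C_n$:
$$
K_n(w)=\int\sigma_w\,d\nu_n,\qquad w_n=\inf\{w:nK_n(w)\le C_n\}. \tag{2}
$$
We write $H^{\rm TTL}_{n,i}$ and $H^{\rm TTL}_n$ for the hit probabilities at level $w_n$. For LRU, $-w_n$ is the usual characteristic time.

## 3 Overview of Main Results

### 3.1 Assumptions

#### 3.1.1 Cache size

**(C)** $C_n/n\to\beta\in(0,1)$.

#### 3.1.2 Request processes

**(R)** There is a finite measure $\nu$ on $\Gamma$ with $\int L\,d\nu=1$ such that $L\nu_n\to L\nu$ weakly.

This fixes the unit of time. It involves only the law of one cycle and leaves the dependence between cycles free. We write $|\nu|$ for the total mass of $\nu$.

#### 3.1.3 Priorities

Let $K(w)=\int\sigma_w\,d\nu$, a non-increasing function with limits $1$ at $-\infty$ and $0$ at $+\infty$. Let
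$$\kappa(B)=\int \mathrm{Leb}\{s:m(s)\in B,\ \ell_{m(s)}=0\}\,d\nu$$
measure the time that the running minimum spends in $B$ outside plateaus.

**(P1)** *Non-degeneracy.* $K$ is continuous, and $K(w)=\beta$ has a unique solution $w_*$.

**(P2)** *Non-lattice condition.* There is no pair consisting of an open interval $I\ni w_*$ and a number $h>0$ such that $\kappa(I)=0$ and, for $\nu$-a.e. shape, all plateaus with level in $I$ have length in $h\mathbb Q$.

Continuity of $K$ means that $\nu\{\ell_w>0\}=0$ for each fixed $w$. Given continuity, uniqueness holds for all but countably many $\beta$.

Condition (P2) holds if $\kappa$ charges every neighborhood of $w_*$. Given (P1), it also follows from

**(P3)** For each fixed $\ell>0$, $\nu$-a.e. shape has no plateau of length $\ell$.

Indeed, if (P3) holds and (P2) fails, then a.e. shape has no plateau with level in $I$. So $K$ is constant on $I$, contrary to (P1).

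### 3.2 Main Results

The first result says that a large cache evicts at a constant level.

**Result 1** (Proposition 2). *Under (C), (R), (P1) and (P2), the highest priority of a victim in any fixed bounded open time interval converges in probability to $w_*$.*

To pass to hit probabilities we set borderline requests aside. Consider a request at time $0$. Let $\pi$ be the priority of its content, and $a<0$ the last earlier admissible request for that content. The request is

- an *$\varepsilon$-clear hit* if $a\ge-1/\varepsilon$ and $\pi>w_*+\varepsilon$ on $[a,0)$;
- an *$\varepsilon$-clear miss* if $\pi<w_*-\varepsilon$ on some interval of length $\varepsilon$ in $[\max\{a,-1/\varepsilon\},0)$.

Let $\rho_{n,i}(\varepsilon)$ be the $\mathbb P^0_{n,i}$-probability that it is neither. For a content with a fixed law, this decreases as $\varepsilon\downarrow0$ to the Palm probability that $\inf_{[a,0)}\pi=w_*$.

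**Result 2** (Proposition 2). *Under (C), (R), (P1) and (P2), for every $\varepsilon>0$ there is a sequence $\delta_n\to0$ such that*
$$
|H_{n,i}-H^{\rm TTL}_{n,i}|\le\rho_{n,i}(\varepsilon)+\delta_n\quad\text{for all } i. \tag{3}
$$

The approximation is therefore exact uniformly over the contents if $\lim_{\varepsilon\downarrow0}\limsup_n\max_i\rho_{n,i}(\varepsilon)=0$. This condition plays the role of equicontinuity in [16].

**Result 3** (Proposition 3). *Suppose that the contents are time-scaled copies of one stationary triple with no plateau at level $0$. Suppose also that the rates follow Zipf's law with exponent in $(0,1)$, and that priorities scale as a nonzero power of the rate. Under (C), for all but countably many $\beta$, assumptions (R), (P1) and (P2) hold and $H_n$ has the explicit limit (10).*

**Result 4** (Proposition 4). *There is a priority policy with bypass that satisfies (C), (R) and (P1), and has a stationary regime with $H_n\to31/48$, whereas $H_n^{\rm TTL}=2/3$.*

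## 4 Asymptotic Exactness

The core of the argument concerns deterministic traces. For a cycle, put
$$
\varphi(a,L)=\tfrac12\int_a^{a+L}e^{-|t|}\,dt .
$$
Let $X_n=\frac1n\sum\delta_{(a,\gamma)}$, the sum running over all cycles of all contents. Then $\varphi X_n$ is a probability measure. Consider the following property of a run of the cache.

**(G$_\varepsilon$)** Every victim in $[-1/\varepsilon,1/\varepsilon]$ has priority below $w_*+\varepsilon$, and every open subinterval of length $\varepsilon$ contains an eviction whose victim has priority above $w_*-\varepsilon$.

**Proposition 1.** *Assume (C), and let $\nu$ be a finite measure with $\int L\,d\nu=1$ that satisfies (P1) and (P2). For each $n$ take a deterministic input without simultaneous requests, and any run of the cache from time $-t_n\to-\infty$. If $\varphi X_n\to\varphi\,da\,\nu(d\gamma)$ weakly, then for every $\varepsilon>0$ property (G$_\varepsilon$) holds for all large $n$.*

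The proof is in Section 4.1. Independence serves only to verify the hypothesis on $X_n$, which is done in Section 4.2.

**Proposition 2.** *Assume (C), (R), (P1) and (P2). Then $w_n\to w_*$. For every $\varepsilon>0$ there is a sequence $\delta_n\to0$ such that the following hold with probability at least $1-\delta_n$, simultaneously for all initial states and tie-breaking choices.*

1. *Under $\mathbb P$ and under each $\mathbb P^0_{n,i}$, property (G$_\varepsilon$) holds.*
2. *Under each $\mathbb P^0_{n,i}$, an $\varepsilon$-clear hit at time $0$ is a hit, and an $\varepsilon$-clear miss is a miss, in both the real cache and the TTL cache of level $w_n$.*

*In particular, (3) holds.*

### 4.1 Proof of Proposition 1

We first describe the possible limits of the runs. We then show that there is only one.

For a cycle starting after $-t_n$, let $r\in[0,L]$ be its *residence time*, so that the content is cached exactly on the part $[a,a+r)$ of the cycle. Put $r=0$ for earlier cycles, and let $M_n=\frac1n\sum\delta_{(a,\gamma,r)}$. We write $M_n\to M$ if $\varphi M_n\to\varphi M$ weakly.

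Let $\theta_n(t)$ be the priority of the victim at time $t$, or $-\infty$ if there is none. This function is upper semicontinuous. The upper semicontinuous functions $\mathbb R\to[-\infty,\infty]$ form a compact metrizable space under hypo-convergence [21, Chapter 7]. In this space, $\theta_n\to\theta$ means that for every $t$,
$$
\limsup_n\theta_n(u_n)\le\theta(t)\ \text{ for all }u_n\to t,\qquad \theta_n(u_n)\to\theta(t)\ \text{ for some }u_n\to t. \tag{4}
$$

A *fluid run* is a pair $(M,\theta)$, where $M$ is a measure on triples $(a,\gamma,r)$ with $0\le r\le L$ and $\theta$ is upper semicontinuous, such that:

- **(F0)** the $(a,\gamma)$-marginal of $M$ is $da\,\nu(d\gamma)$;
- **(F1)** $M\{a\le t<a+r\}=\beta$ for a.e. $t$;
- **(F2)** $M$-a.e., if $r<L$ then $\theta(a+r)\ge m(r)$;
- **(F3)** $M$-a.e., $\theta(a+s)\le\max\{p(s-),p(s)\}$ for all $s\in(0,r)$.

**Lemma 1.** *The set $\mathcal F$ of fluid runs is compact, and time shifts act continuously on it. Every subsequence of $(M_n,\theta_n)$ has a further subsequence converging to a fluid run.*

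*Proof.* In the finite system, a victim has priority $p(r)\ge m(r)$, and a cached content other than the newcomer has priority at least that of the victim. So cycles starting after $-t_n$ satisfy (F2) and (F3) with $\theta_n$.

Now let $(M_n,\theta_n)$ be either the finite runs or any sequence of fluid runs. The $(a,\gamma)$-marginals of $\varphi M_n$ converge and $0\le r\le L$, so $\varphi M_n$ is tight. Pass to a subsequence with limit $(M,\theta)$. Then (F0) holds.

For continuous $g$ of compact support, the function $\varphi^{-1}\int_a^{a+r}g$ is bounded and continuous. Hence $\int g(t)M_n\{a\le t<a+r\}\,dt$ converges to the same expression for $M$. For fluid runs it equals $\beta\int g$. For the finite runs and large $n$, it differs from $(C_n/n)\int g$ by at most a constant times $(\varphi X_n)\{a\le-t_n\}$, which vanishes by tightness. This gives (F1).

Every point $(a,\gamma,r)$ in the support of $M$ is a limit of points $(a_n,\gamma_n,r_n)$ that satisfy (F2) and (F3) with $\theta_n$. Suppose $r<s<L$. For large $n$ we have $r_n\le h_n(s)<L_n$, so (4) gives
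$$\theta(a+r)\ge\limsup_n\theta_n(a_n+r_n)\ge\lim_n m_n(h_n(s))=m(s).$$
Letting $s\downarrow r$ proves (F2).

Suppose $0<s<r$. Choose $s_n\to s$ with $\theta_n(a_n+s_n)\to\theta(a+s)$. For large $n$ we have $0<s_n<r_n$, so
$$\theta(a+s)\le\limsup_n\max\{p_n(s_n-),p_n(s_n)\}\le\max\{p(s-),p(s)\}.$$
This proves (F3).

Finally, shifts preserve (F0)–(F3). They are jointly continuous by (4), and because $\varphi(a-u,L)/\varphi(a,L)$ is continuous and at most $e^{|u|}$. ∎

For a fluid run, put
$$U_w=\{t:\theta(t)>w\},\qquad D_w(t)=M\{a+r\le t<a+\sigma_w\}\le1 .$$
Thus $D_w(t)$ is the mass stored by the TTL cache of level $w$ but not by the fluid cache. The next lemma is the key step.

**Lemma 2.** *Let $(M,\theta)$ be a fluid run and $w\in\mathbb R$. Write $x=a+r$ and $y=a+\sigma_w$.*

1. *The images of $M$ under $x$ and under $y$ both equal $|\nu|\,\mathrm{Leb}$.*
2. *$M$-a.e., $x<y$ implies $x\in U_w$, and $x>y$ implies $y\notin U_w$.*
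3. *$D_w$ is non-increasing. If it is constant, then $M$-a.e. $x\in U_w$ if and only if $y\in U_w$.*

*Proof.* (1) For $y$ this follows from (F0), since $\sigma_w$ depends only on $\gamma$. For $x$ and $s<t$, we have
$$M\{a\le t<x\}-M\{a\le s<x\}=|\nu|(t-s)-M\{s<x\le t\}.$$
By (F1) the left side vanishes for a.e. $s$ and $t$.

(2) If $r<\sigma_w$, then (F2) gives $\theta(x)\ge m(r)>w$.

Suppose instead that $s:=\sigma_w<r$. Then $m(s)\le w$, while $m>w$ on $[0,s)$. Hence either $p(s)\le w$, or $s>0$ and $p(s-)\le w$. By (F3), one of the two one-sided upper limits of $\theta$ at $y$ is at most $w$.

A function exceeds one of its one-sided upper limits at only countably many points. Indeed, each such point is isolated on one side in the set $\{\theta>q\}$ for some rational $q$. By (1), $y$ avoids this countable set $M$-a.e. So $\theta(y)\le w$.

(3) Let $J=(s,t]$. By definition,
$$D_w(s)-D_w(t)=M\{x<y,\ y\in J\}-M\{x<y,\ x\in J\}.$$
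By (1), $M\{x\ne y,\ x\in J\cap U_w\}=M\{x\ne y,\ y\in J\cap U_w\}$. By (2), this equality reads
$$M\{x<y,\ x\in J\}+M\{x>y,\ x\in J\cap U_w\}=M\{x<y,\ y\in J\cap U_w\}.$$
All terms are finite, so
$$
D_w(s)-D_w(t)=M\{x<y,\ y\in J\setminus U_w\}+M\{x>y,\ x\in J\cap U_w\}\ge0. \tag{5}
$$
If $D_w$ is constant, both terms on the right vanish for every $J$. Together with (2), this shows that $M$-a.e. both $x$ and $y$ lie in $U_w$ when $x<y$, and neither does when $x>y$. ∎

We next identify the fluid runs that are statistically stationary.

**Lemma 3.** *Let $Q$ be a shift-invariant probability measure on $\mathcal F$. For $Q$-a.e. fluid run, $r=\sigma_{w_*}$ holds $M$-a.e.*

*Proof.* Subsets of $\mathbb R$ are compared up to Lebesgue null sets. Put $V_z=\{t:\theta(t)\ge z\}$. The map $(\theta,t)\mapsto\theta(t)$ is Borel, and every plateau level of a shape is of the form $m(qL)$ with $q$ rational. These two facts justify the uses of Fubini's theorem below.

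*Step 1: each cycle has its own threshold.* The mean of $D_w(t)$ under $Q$ does not depend on $t$. Since $D_w$ is monotone, $Q$-a.s. it is constant for every rational $w$. For such a run define
$$\Theta(a,\gamma)=\sup\{w\in\mathbb Q:a+\sigma_w\in U_w\}.$$
By Lemma 2(3), $\Theta=\theta(a+r)$ holds $M$-a.e. By the same lemma and (F0), for $\nu$-a.e. $\gamma$ and all rational $w$,
$$\{a:\Theta(a,\gamma)>w\}=U_w-\sigma_w .$$
Let $w\downarrow z$ and $w\uparrow z$, and use the continuity of translations in $L^1_{\rm loc}$. For $\nu$-a.e. $\gamma$ and all real $z$ we obtain
$$
\{a:\Theta(a,\gamma)>z\}=U_z-\sigma_z,\qquad \{a:\Theta(a,\gamma)\ge z\}=V_z-\sigma_{z-}. \tag{6}
$$
Lemma 2(2)–(3) also gives $r\le\sigma_w$ for rational $w<\Theta$, and $r\ge\sigma_w$ for rational $w>\Theta$. Therefore, $M$-a.e.,
$$
\mathrm{Leb}\{s:m(s)>\Theta\}\le r\le\mathrm{Leb}\{s:m(s)\ge\Theta\}. \tag{7}
$$

*Step 2: plateau lengths are periods.* The law of $\theta(0)$ under $Q$ has countably many atoms. By (P1), $\nu$-a.e. shape has no plateau at any of these levels. Fix such a shape for which (6) holds $Q$-a.s., and let $z$ be one of its plateau levels.

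Since $Q\{\theta(t)=z\}=0$ for every $t$, we have $U_z=V_z$ a.s. The first set in (6) is contained in the second. By shift invariance the two have the same expected measure in every bounded interval, so they coincide a.s.

By Fubini's theorem, the following therefore holds for $Q$-a.e. run, for $\nu$-a.e. $\gamma$, and for every plateau level $z$ of $\gamma$:
$$
U_z=V_z=U_z+\ell_z,\qquad \mathrm{Leb}\{a:\Theta(a,\gamma)=z\}=0. \tag{8}
$$
Fix such a run for the rest of the proof. By (8), $M$-a.e. $\Theta$ is not a plateau level of its own cycle. Hence (7) gives $r=\sigma_\Theta$, where (1) is also used for infinite levels.

*Step 3: the capacity constraint.* By (F0), (F1) and Step 2, for a.e. $t$,
$$\beta=\int\!\!\int_0^L\mathbf 1\{\Theta(t-s,\gamma)<m(s)\}\,ds\,\nu(d\gamma).$$
Fix $\gamma$ and $s$, and put $z=m(s)$. By (6), the indicator equals $\mathbf 1\{\theta(t-s+\sigma_{z-})<z\}$ for a.e. $t$.

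If $\ell_z=0$, then $\sigma_{z-}=s$. These pairs $(\gamma,s)$ therefore contribute $\kappa((\theta(t),\infty))$ in total. The values of $s$ in a plateau of level $z$ contribute
$$\mathrm{Leb}\{u\in[t,t+\ell_z]:\theta(u)<z\}$$
to the inner integral, and by (8) this does not depend on $t$. It follows that $\kappa((\theta(t),\infty))$ is constant for a.e. $t$.

*Step 4: the non-lattice condition.* Suppose that both $\{\theta<w_*\}$ and $\{\theta>w_*\}$ have positive measure. Choose $u<w_*<v$ such that $\{\theta<u\}$ and $\{\theta>v\}$ have positive measure, and put $I=(u,v)$. Step 3 gives $\kappa(I)=0$. Moreover, for $z\in I$, neither $U_z$ nor its complement is null.

Take two plateaus, of possibly different shapes satisfying (8), with levels $z\le z'$ in $I$ and lengths $\ell$ and $\ell'$. Since $U_{z'}\subset U_z$ and $U_z$ has period $\ell$, we have $U_{z'}+\ell\mathbb Z\subset U_z$. The set $U_{z'}+\ell\mathbb Z$ has positive measure and is invariant under $\ell\mathbb Z+\ell'\mathbb Z$. If $\ell/\ell'$ were irrational, this group would be dense, so the set would have a null complement. This is impossible. All these lengths are therefore rational multiples of one number, which contradicts (P2).

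Thus either $\theta\le w_*$ a.e. or $\theta\ge w_*$ a.e. By Lemma 2(1), the same inequality holds $M$-a.e. for $\Theta=\theta(a+r)$. So $r=\sigma_\Theta$ is either a.e. at least $\sigma_{w_*}$ or a.e. at most $\sigma_{w_*}$. Both residence times give occupancy $\beta$ at a.e. time, so they are equal a.e. ∎

**Lemma 4.** *Every fluid run has $\theta(t)=w_*$ for all $t$.*

*Proof.* Define $\Delta=\frac12\int D_{w_*}(t)e^{-|t|}\,dt$. This is the integral against $\varphi M$ of a function with values in $[0,1]$ that is continuous wherever $\ell_{w_*}=0$. By (F0) and (P1), $\Delta$ is continuous on $\mathcal F$.

Fix a fluid run and let $d=\lim_{t\to-\infty}D_{w_*}(t)$. By Lemma 2(3), $d=\sup_tD_{w_*}(t)$. Let $Q_T$ be the law of the run with its time origin moved to a uniform point of $[-T,0]$. By Lemma 1, $Q_T$ has a weak limit point $Q$ as $T\to\infty$, and $Q$ is shift-invariant. Continuity of $\Delta$ gives $\int\Delta\,dQ=d$. By Lemma 3, $d=0$. Hence $r\ge\sigma_{w_*}$ a.e., and (F1) forces $r=\sigma_{w_*}$ a.e.

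Let $u<w_*$. Since $K(u)>\beta$, we have $\sigma_u>\sigma_{w_*}$ on a set of shapes of positive measure. For a.e. such shape, Lemma 2(2) gives $a+\sigma_{w_*}\in U_u$ for a.e. $a$. Thus $\theta>u$ a.e., and $\theta\ge u$ everywhere by upper semicontinuity.

Let $v>v'>w_*$. Since $K(v')<\beta$, we have $\sigma_{v'}<\sigma_{w_*}$ on a set of shapes of positive measure. Such a shape has $p(s)<v$ for some $s\le\sigma_{v'}$. By right-continuity, $p<v$ on an open subinterval of $(0,\sigma_{w_*})$. For any given $t$, the cycles for which $t-a$ lies in such a subinterval have positive $M$-measure. So (F3) gives $\theta(t)\le v$. ∎

*Proof of Proposition 1.* By Lemmas 1 and 4, $\theta_n$ converges to the constant $w_*$ in the sense of (4). The first half of (4) and the compactness of $[-1/\varepsilon,1/\varepsilon]$ give the first half of (G$_\varepsilon$). For the second half, apply the second half of (4) at the finitely many points of a grid of mesh $\varepsilon/4$ in that interval. ∎

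### 4.2 Proof of Proposition 2

The function $\sigma_w/L$ is bounded and $\nu$-a.e. continuous. So (R) gives $K_n(w)\to K(w)$ for every $w$, and (C) and (P1) give $w_n\to w_*$.

Let $f$ be bounded and continuous on $\mathbb R\times\Gamma$. Then $\int f\varphi\,dX_n$ is an average of $n$ independent variables bounded by $\sup|f|$. By stationarity, its mean under $\mathbb P$ is
$$\int\Big(\frac1L\int f(a,\gamma)\varphi(a,L)\,da\Big)\,L\,\nu_n(d\gamma).$$
Since $\int\varphi(a,L)\,da=L$, the function in parentheses is bounded, and it is continuous by dominated convergence. By (R), the mean tends to $\int f\varphi\,da\,d\nu$. The variance is $O(1/n)$. Passing to $\mathbb P^0_{n,i}$ changes the law of only one summand. Hence $\varphi X_n\to\varphi\,da\,\nu(d\gamma)$ in probability, under $\mathbb P$ and, uniformly in $i$, under $\mathbb P^0_{n,i}$.

There is a neighborhood of this limit such that, for large $n$, every run whose input has $\varphi X_n$ in that neighborhood satisfies (G$_\varepsilon$). Otherwise a sequence of runs would contradict Proposition 1, which applies equally along subsequences. This proves part 1.

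For part 2, assume (G$_\varepsilon$), $t_n>1/\varepsilon$ and $|w_n-w_*|<\varepsilon$. The claims about the TTL cache follow from (1).

In an $\varepsilon$-clear hit, the content is inserted or already present at time $a$. Its priority exceeds that of every victim during $[a,0)$, so it is still cached when the request arrives.

In an $\varepsilon$-clear miss, there is a time in $(a,0)$ at which the victim has a higher priority than the content. The content is not cached at that time, and it has no admissible request between then and $0$. So the request is a miss. ∎

## 5 Extension of Fagin's Result

Fix a stationary triple $(N,A,\pi)$ as in Section 2.1, with unit request rate and Palm probability $\mathbb P^0$, and fix $c\ne0$. A content of rate $\lambda$ is an independent copy of this triple with requests $N/\lambda$, admissible requests $A/\lambda$ and priority $\lambda^c\pi(\lambda t)$. Priorities measured in units of time have $c=-1$, and those measured as rates have $c=1$. Put
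$$Z=\inf_{a\le t<0}\pi(t),$$
where $a$ is the last point of $A$ before $0$. We assume:

- **(S1)** Almost surely, no cycle of $(N,A,\pi)$ has a plateau at level $0$.
- **(S2)** The empirical distribution of $\lambda_{n,1},\dots,\lambda_{n,n}$ converges weakly to an atomless law $F$ on $(0,\infty)$, and $\Lambda_n/n\to\bar\lambda=\int\lambda\,dF<\infty$.

Zipf's law $\lambda_{n,i}=(i/n)^{-\alpha}$ satisfies (S2) for $0<\alpha<1$. The inter-request distribution need not be continuous.

**Proposition 3.** *Assume (C), (S1) and (S2). For all but countably many $\beta$, assumptions (R), (P1) and (P2) hold, $w_*$ is the unique solution of*
$$
\int\mathbb P[\lambda^cZ>w_*]\,F(d\lambda)=\beta, \tag{9}
$$
*and*
$$
\lim_nH_n=\lim_nH_n^{\rm TTL}=\frac1{\bar\lambda}\int\lambda\,\mathbb P^0[\lambda^cZ>w_*]\,F(d\lambda). \tag{10}
$$
*For these $\beta$, if $\lambda_{n,i_n}\to\lambda\in(0,\infty)$ and $\mathbb P^0[\lambda^cZ=w_*]=0$, then $H_{n,i_n}\to\mathbb P^0[\lambda^cZ>w_*]$.*

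In the following examples (S1) is immediate. We write $\Psi$ for the inter-request distribution of $N$, and $T=-w_*$ when $c=-1$.

**Example 1 (Belady's algorithm).** Here $c=-1$. The variable $-Z$ is the inter-request time that covers $0$ under $\mathbb P$, and the one that ends at $0$ under $\mathbb P^0$. Thus the hit probability of the optimal offline policy tends to
$$\frac1{\bar\lambda}\int\lambda\Psi(\lambda T)\,F(d\lambda),\qquad\text{where}\quad\int\!\!\int_0^{\lambda T}x\,d\Psi(x)\,F(d\lambda)=\beta .$$
The limiting TTL cache keeps a content exactly when its next request comes within time $T$. This is the variable-space algorithm VMIN of Prieve and Fabry [20].

**Example 2 (Predictions).** Suppose that each request of $N$ carries a positive prediction of the next inter-request time, jointly stationary with $N$ but otherwise arbitrary. The cache evicts the content whose predicted next request is latest. Then $c=-1$, and $-Z$ is the prediction made at the previous request. In the limit, a content is kept exactly when its prediction is below $T$.

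**Example 3 (Ranking by age).** Let $\eta$ be positive and continuous on $[0,\infty)$, not necessarily monotone. Give priority $\lambda\eta(\lambda s)$ to a content of rate $\lambda$ last requested $s$ time units ago. This includes eviction by lowest hazard rate when $\Psi$ has a positive continuous hazard rate. The limit is an ordinary TTL cache with reset, whose timer for rate $\lambda$ is $\inf\{s:\lambda\eta(\lambda s)\le w_*\}$.

**Example 4 (Variants of LRU).** For LRU, $-Z$ is the time since the previous request, and (9)–(10) are the formulas of [12, 16]. For LRU-2 [19] with retained history, it is the time since the second most recent request. For $q$-LRU, $A$ is an independent thinning of $N$, and $-Z$ is the longest idle period since the last admissible request. For renewal requests with continuous $\Psi$ this gives
$$\mathbb P^0[-Z<x]=\frac{q\Psi(x)}{1-(1-q)\Psi(x)},$$
the expression proposed in [14].

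### 5.1 Proof of Proposition 3

The measure $L\nu_n$ is the law of the unit-rate shape in progress at time $0$, rescaled by an independent rate drawn from the empirical distribution. Rescaling a fixed shape is continuous in $\lambda$. So (S2) gives (R), with $|\nu|\le\bar\lambda$. A stationary càdlàg process is a.s. continuous at $0$, so $K(w)=\int\mathbb P[\lambda^cZ>w]\,F(d\lambda)$.

Rescaling maps a plateau of level $z$ and length $\ell$ to one of level $\lambda^cz$ and length $\ell/\lambda$. Each shape has countably many plateaus, none has level $0$, and $F$ has no atoms. Therefore any prescribed level or length occurs only on a $\nu$-null set. So $K$ is continuous and (P3) holds.

Exclude the countably many $\beta$ for which $K(w)=\beta$ has several solutions, and also $\beta=K(0)$. Then (P1) and (P2) hold, and $w_*\ne0$.

Let $\lambda_{n,i_n}\to\lambda$, and fix a realization of the unit-rate triple under $\mathbb P^0$. If $\lambda^cZ>w_*$, then for all small $\varepsilon$ the rescaled request is an $\varepsilon$-clear hit for all large $n$. If $\lambda^cZ<w_*$, right-continuity of $\pi$ makes it an $\varepsilon$-clear miss in the same sense. Proposition 2 and Fatou's lemma, followed by $\varepsilon\downarrow0$, give
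$$\liminf_nH_{n,i_n}\ge\mathbb P^0[\lambda^cZ>w_*],\qquad\liminf_n(1-H_{n,i_n})\ge\mathbb P^0[\lambda^cZ<w_*].$$
The same bounds hold for the TTL cache. This proves the last assertion, for both caches.

Since $w_*\ne0$, only countably many $\lambda$ satisfy $\mathbb P^0[\lambda^cZ=w_*]>0$. Choose $i_n$ at random with probabilities $\lambda_{n,i}/\Lambda_n$. By (S2), $\lambda_{n,i_n}$ converges in law to the atomless distribution $\lambda F(d\lambda)/\bar\lambda$. Couple these variables so that they converge a.s. Bounded convergence then gives (10). ∎

## 6 Failure in the Lattice Case

Step 4 of Lemma 3 suggests that commensurable plateaus can support a periodic eviction level. The following example shows that this happens in finite caches.

Let $n$ be even, $C_n=n/2$ and $z_i=i/n$. Content $i$ is requested periodically, with period $1$ if $i\le n/2$ and period $1/2$ otherwise. The phases are independent and uniform, so the request processes are independent, stationary and ergodic. All requests are admissible and bypass is allowed. The priority of content $i$ is $z_i$ plus the time since its last request.

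**Proposition 4.** *This system satisfies (C), (R) and (P1), and $H_n^{\rm TTL}=2/3$. It has a stationary regime in which $H_n\to31/48$. In particular, (3) can fail without (P2).*

*Proof.* Every cycle of content $i$ is one plateau of level $z_i$. The empirical law of the shapes converges, and $K(w)=1-w$ on $[0,1]$. So (C), (R) and (P1) hold, with $w_n=w_*=1/2$. The TTL cache permanently stores the contents $i>n/2$. They have total rate $n$ out of $3n/2$, which gives $H_n^{\rm TTL}=2/3$.

Let $\psi$ be the triangular wave with period $1/2$, slopes $\pm1$ and range $[-1/8,1/8]$, given an independent uniform phase. It takes a single value $\psi_i$ at all requests for content $i$. The $\psi_i$ are i.i.d. and uniform on $[-1/8,1/8]$. Let $S$ consist of the $n/2$ contents with the largest values of $z_i-\psi_i$. There are a.s. no ties.

Suppose that the cache holds $S$, and that $j\notin S$ is requested at time $t$. If $i\in S$ was last requested at time $t-s$, then
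$$\pi_{n,j}(t)=z_j<z_i+\psi(t)-\psi(t-s)\le z_i+s=\pi_{n,i}(t).$$
The newcomer is therefore always the victim, and the cache holds $S$ forever. The set $S$ is unchanged when the input and the wave are shifted together, so this regime is stationary.

The empirical law of $(z_i,\psi_i)$ tends to the uniform law on $[0,1]\times[-1/8,1/8]$, under which the difference of the coordinates has the unique median $1/2$. Hence the number of contents $i>n/2$ outside $S$, divided by $n$, tends in probability to $\mathbb E[\max\{\psi_1,0\}]=1/32$. Each of these contents of rate $2$ is replaced by one of rate $1$. Thus
$$H_n\to\frac{1-1/32}{3/2}=\frac{31}{48}.$$

Finally, $\rho_{n,i}(\varepsilon)=0$ when $\varepsilon<1/2$ and $|z_i-1/2|>2\varepsilon$. So if (3) held for every $\varepsilon$, it would imply $H_n-H_n^{\rm TTL}\to0$. ∎

## 7 Conclusions

Under (C), (R), (P1) and (P2), a large cache with independent stationary priorities forgets its initial state and evicts at one constant level. Its limiting behavior depends on the priorities only through their running minima between admissible requests. Monotonicity, the Markov property and causality are not needed, but the non-lattice condition cannot be dropped.

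The proof uses compactness and gives no rate of convergence. It does not cover sublinear cache sizes, and Proposition 3 excludes Zipf exponents $\alpha\ge1$. These cases, and policies whose priorities depend on the history of the cache, are natural directions for further work.
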